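# How Many Views Replace the Labels? A Computational Threshold for Deep Generalized CCA with Equiprobable Classes, under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep generalized canonical correlation analysis (DGCCA) seeks encoders that extract a common factor from each of $K$ unlabeled views. Karakasis and Sidiropoulos proved that the factor is identifiable when the views are conditionally independent, each view determines it, and the conditional mean is injective. We ask when it can also be learned in polynomial time. We consider a factor with a fixed number of equiprobable values, whose squared canonical correlations with each bounded view are at least a constant $\kappa$, and whose encoders are efficiently learnable from $m$ labeled samples per class. Let

$$K^*=\frac{\log m}{\log\frac{1+\kappa}{1-\kappa}}.$$

For every fixed $\xi>0$, we give a polynomial-time algorithm that learns the encoders from $(1+\xi)K^*$ views without labels. Conversely, assume that learning parity with noise (LPN) in dimension $d$ is hard at noise rate $d^{-\beta}$ for every $\beta\in(0,1)$. We then construct models with $(1-\xi)K^*$ views in which no polynomial-time algorithm beats the error of a linear encoder by a constant, although a small ReLU network has zero error.

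**Index Terms:** Generalized canonical correlation analysis, conditional independence, computational lower bounds, learning parity with noise.

## I. Introduction

Labels are expensive, whereas simultaneous recordings of one phenomenon are often cheap. A spoken phoneme leaves a trace both in a microphone and in sensors on the tongue, and an object may be seen by many cameras at once. Multiview learning rests on the hope that such views can supervise one another.

Canonical correlation analysis (CCA) [2] pursues this goal with linear maps, and its deep extensions [3], [4] use neural networks. Karakasis and Sidiropoulos [1] gave conditions under which a deep formulation recovers exactly the common factor. Their theorem concerns global solutions of a nonconvex problem, and their complexity analysis concerns one iteration of an algorithm. Whether a good solution can be found efficiently is left open.

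If the encoders are hard to learn even from labeled data, the answer is trivially negative. We therefore assume that they are easy to learn with labels, and ask whether unlabeled views can do the same job.

In this work, we answer this question for a common factor with a fixed number of equiprobable values. Two views always carry enough information. In the worst case, however, and under the low-noise LPN assumption, efficient learning needs a number of views that is logarithmic in the supervised sample size. We determine the leading constant. It depends only on the weakest linear canonical correlation, and not on the number of classes. Under LPN we also show that the positive result fails when conditional independence is violated by an arbitrarily small constant.

## II. Background and Related Prior Work

### A. Identifiability in DGCCA

In [1], the views are $\mathbf x^{(k)}=\boldsymbol v_k(\mathbf g,\mathbf c^{(k)})$ for $k\in[K]$, where the private vectors $\mathbf c^{(k)}$ are conditionally independent given $\mathbf g\in\mathbb R^F$. Encoders $\boldsymbol f_k$ and decoders $\boldsymbol w_k$ are obtained from

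$$\min\ \sum_k\mathbb E\|\boldsymbol w_k(\hat{\mathbf g})-\mathbf x^{(k)}\|^2\quad\text{s.t.}\quad \boldsymbol f_k(\mathbf x^{(k)})=\hat{\mathbf g}\ \ \forall k,\quad \mathbb E\hat{\mathbf g}=\mathbf 0,\quad \mathbb E\hat{\mathbf g}\hat{\mathbf g}^T=\mathbf I. \tag{1}$$

Suppose that every view determines $\mathbf g$, some view is mean dependent on $\mathbf g$, and the conditional mean of the views is injective in $\mathbf g$. Then the solutions of (1) are invertible functions of $\mathbf g$ [1, Theorem 1].

Related identifiability results appear in [5], [6], with a finite-sample analysis of exact optimizers in [5]. See [7] for a recent survey. To our knowledge, this literature does not determine when such optimizers can be computed.

### B. Efficient Learning from Conditionally Independent Views

For binary labels, Blum and Mitchell [8] showed that two conditionally independent views and a weak predictor suffice, provided that the supervised learner tolerates label noise. Balcan and Blum [9] treated halfspaces. We do not assume noise tolerance.

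Cleaning $m$ labels with $O(\log m)$ independent noisy votes each is a standard baseline in crowdsourcing [10], so a logarithmic upper bound is to be expected. Our contributions are the exact constant, its attainment from second-order information without any labels, and the matching lower bound.

Our algorithm borrows three ideas. CCA locates the span of the class means [11]. Agreement between views can validate a classifier [12]. Finally, one can search for an error-free subset of the data, as in information set decoding [13].

### C. Learning Parity with Noise

The LPN oracle [14] has a uniform secret $\mathbf s\in\mathbb F_2^d$. It returns independent pairs $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+\nu)$, with $\mathbf a$ uniform and $\nu\sim\mathrm{Bern}(\eta)$. A quantity is *negligible* if it decays faster than every inverse polynomial in $d$.

**Assumption LPN($\beta$).** For $\eta=d^{-\beta}$, polynomial-size randomized circuits have negligible advantage in distinguishing the LPN oracle from an oracle that returns uniform pairs.

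The case $\beta=1/2$ is the regime of Alekhnovich's cryptosystem [15]. No polynomial-time algorithm is known for any $\beta<1$; see the discussion in [16].

LPN has been used to separate multimodal from unimodal supervised learning [17], and reinforcement learning from supervised learning [18]. Like [16], [18], and [19], we add LPN samples to one another to create dependent noise. The reduction in [16, Theorem 1.4] treats small batches of nearly unbiased noise bits. Our batches are large and strongly biased, so we give a separate reduction.

## III. Proposed Framework

### A. Multiview Generative Model

Fix $N\ge2$ and $\kappa\in(0,1)$. The class $Z$ is uniform on $[N]$. The common factor is $\mathbf g=\mathbf g_Z$, where $\mathbf g_1,\dots,\mathbf g_N\in\mathbb R^F$, $F=N-1$, form a regular simplex with $\mathbb E\mathbf g=\mathbf 0$ and $\mathbb E\mathbf g\mathbf g^T=\mathbf I$. Thus $\|\mathbf g\|^2=F$, and every function of $Z$ is affine in $\mathbf g$.

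Each view has dimension and norm at most $n$. Except in Theorem 3, the views are conditionally independent given $Z$. We use the following assumptions for every $k$.

- **(A1) Partial invertibility.** There is a function $u_k$ with $u_k(\mathbf x^{(k)})=Z$.
- **(A2) Mean dependence.** There is a matrix $\mathbf Q_k$ with $\|\mathbf Q_k\|\le n$ and $\operatorname{Cov}(\mathbf g-\mathbf Q_k^T\mathbf x^{(k)})\preceq(1-\kappa)\mathbf I$.
- **(A3) Supervised learnability.** We are given an algorithm $\mathcal L_k$ that takes $m\ge2$ independent samples of view $k$ from each class. With probability at least $3/4$, it returns an $[N]$-valued encoder $f$ with $\Pr[f(\mathbf x^{(k)})\ne Z]\le\varepsilon$. On every input, running $\mathcal L_k$ and evaluating $f$ take time at most $T$.

Apart from the norm bound, (A2) says that all $F$ squared canonical correlations between $\mathbf g$ and $\mathbf x^{(k)}$ are at least $\kappa$. For views with the same class-conditional laws, these squares are the canonical correlations between two views.

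Assumption (A2) makes the class means affinely independent. Hence (A1) and (A2) imply all hypotheses of [1, Theorem 1] on the support of $\mathbf g$.

We write

$$\Lambda=\frac{1+\kappa}{1-\kappa},\qquad K^*=\frac{\log m}{\log\Lambda},\qquad \operatorname{err}_k(f)=\min_\sigma\Pr[f(\mathbf x^{(k)})\neq\sigma(Z)],$$

where $\sigma$ ranges over permutations of $[N]$. Arithmetic operations have unit cost. Implied constants and degrees of polynomials may depend on all fixed parameters.

### B. Main Results

The proofs of the following theorems are in the Appendix.

**Theorem 1.** *Fix $\Lambda_0\in(1,\Lambda)$. Suppose that $K\ge2$ conditionally independent views satisfy (A2) and (A3), with $0<\varepsilon\le1/(8N)$. Algorithm 1 uses $\mathrm{poly}(n,K,m,1/\varepsilon)$ unlabeled samples and runs in time*

$$\mathrm{poly}(n,K,m,T,1/\varepsilon)\cdot(m+1)^{O(m\Lambda_0^{-K})}. \tag{2}$$

*With probability at least $0.9$, it returns encoders such that $\Pr[f_k(\mathbf x^{(k)})\ne\sigma(Z)]\le8\varepsilon$ for all $k$ and one common permutation $\sigma$. In particular, for fixed $\xi>0$ and $K\ge(1+\xi)K^*$, the choice $\Lambda_0=\Lambda^{1/(1+\xi)}$ gives polynomial time.*

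**Theorem 2.** *Fix $0<\gamma<\beta<1$ and assume LPN($\beta$). Let $m=2d\lceil\log d\rceil^2$ and $2\le K\le\gamma K^*$. For all large $d$, there is a finite family of models with $K$ conditionally independent views and $n=O(d^2)$ that has the following properties.*

*(a) Every member satisfies (A1)–(A3) with $\varepsilon=0$ and $T=\mathrm{poly}(d)$, using the same learner. The one-hot version of each $u_k$ is a polynomial-size ReLU network with two hidden layers. A linear map with one-hot output has error $1/(N\Lambda)$.*

*(b) Let a polynomial-time algorithm receive unlabeled samples from a uniformly random member, and output an index $k$ and a circuit $f$. For every fixed $\xi>0$, the probability that*

$$\operatorname{err}_k(f)\le\frac1{N\Lambda}-\xi$$

*is negligible.*

If LPN($\beta$) holds for every $\beta\in(0,1)$, the two theorems place the worst-case threshold at $(1+o(1))K^*$. Assuming only LPN($1/2$), they determine it within a factor of two.

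**Remark 1.** The obstacle is purely computational, since Theorem 1 needs only polynomially many samples even when $K=2$. It concerns single-view encoders, which are what DGCCA outputs. In the hard family, fusing all views labels a sample correctly with probability $1-\Lambda^{-K}/N$, and even these labels do not help.

**Remark 2.** The bound also applies to the CCA objective. Take $N=2$ in Theorem 2. The solutions of (1) have correlation $1$, and linear encoders attain $\kappa$. Consider real-valued encoders of two views, bounded by a fixed polynomial and of variance at least one. A polynomial-time algorithm finds such a pair with correlation at least $\kappa+\xi$ only with negligible probability. This is proved along with Theorem 2.

**Remark 3.** Let $K=\lfloor\gamma K^*\rfloor$ with $0<\gamma<1$, and let $n,T,1/\varepsilon$ be polynomial in $m$. Then (2) gives time $\exp(O(m^c))$ for every $c>1-\gamma$.

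This exponent is optimal under a stronger assumption: for all $\beta$ and $c'<1-\beta$, circuits of size $\exp(d^{c'})$ with polynomially many queries have vanishing advantage against LPN at rate $d^{-\beta}$. Indeed, our reduction runs the learner once, evaluates its output $d$ times, and otherwise takes polynomial time. Given $c<1-\gamma$, choose $\beta\in(\gamma,1-c)$. Then no algorithm with polynomially many samples and time $\exp(m^c)$ achieves the error in Theorem 2(b) with constant probability.

The last theorem shows the computational role of conditional independence.

**Theorem 3.** *Assume LPN($\beta$) for some $\beta\in(0,1)$. Fix $c\in(0,1)$ and $\zeta\in(0,1/\Lambda)$. There is a family with $m=\mathrm{poly}(d)$ and $K\ge m^c$ views for which (a) and (b) of Theorem 2 hold. Each member is within total variation distance $\zeta$ of a conditionally independent model with the same support.*

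### C. Proposed Algorithm

The algorithm compresses each view to one of $J$ symbols. A *pattern* is an assignment of symbols to a set of views. We will show that every class has a pattern that is not too rare and that identifies the class almost without error. There are only polynomially many patterns, so all of them can be tried.

With constants $J$ and $\omega$ specified in the Appendix, let

$$H=\min\Big\{K-1,\Big\lceil\frac{\log m}{\log\Lambda_0}\Big\rceil\Big\},\qquad t=\lceil16N^2m\Lambda_0^{-H}\rceil,\qquad M=\lceil16N^2(m+t)(J/\omega)^H\rceil.$$

**Algorithm 1**

1. *Linear stage.* Quantize the $F$ leading linear canonical variates of each view to a symbol $y_k\in[J]$, as in Lemma 1.
2. *Training.* For each $k$, choose $H$ other views and repeat the following $\lceil\log_2(100K)\rceil$ times.
   - Draw $N$ fresh batches of $M$ samples.
   - For each tuple $(E_1,\dots,E_N)$ of patterns on the chosen views, keep the first $m+t$ samples of batch $i$ that match $E_i$. Skip the tuple if there are too few.
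   - For each choice of $m$ kept samples from every batch, run $\mathcal L_k$ on their $k$th views, treating batch $i$ as class $i$. Add the output to a list $\mathcal F_k$.
3. *Validation.* On fresh samples, find $f_1\in\mathcal F_1$ that takes every value with frequency at least $6\varepsilon$ and that has, for every $k\ge2$, a partner $f_k\in\mathcal F_k$ with disagreement frequency at most $3\varepsilon$. Return these encoders.

## IV. A Hard Family of Models

A first attempt would let view $k$ be a random vector $\mathbf a_k$ whose parity $\langle\mathbf a_k,\mathbf s_k\rangle$ is the label, accompanied by a noisy copy of that label. This fails, because $\langle\mathbf a_1,\mathbf s_1\rangle=\langle\mathbf a_2,\mathbf s_2\rangle$ is a noiseless linear equation in the secrets. The exact agreement required by (A1) must itself be hidden.

Let $\theta=1/\Lambda$, and let $p$ be the reciprocal of a positive integer. A member of our family is indexed by secrets $\mathbf s_1,\dots,\mathbf s_K\in\mathbb F_2^d$. An *equation* in view $k$ with *residual* $e$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf s_k\rangle+e)$, where $\mathbf a$ is fresh and uniform.

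Given $Z$, the views are independent, and view $k$ consists of three independent parts.

1. A *tag* $\ell_k$, stored as a one-hot vector. It equals $Z$, except that class $2$ receives tag $1$ with probability $\theta$.
2. A *flag* $h_k\sim\mathrm{Bern}(p)$ and, if $h_k=1$, one equation called the *hint*. Its residual is $0$ if $Z=1$ and uniform otherwise. If $h_k=0$, the hint is replaced by zeros.
3. A *block* of $d$ equations. If $Z=1$, their residuals are i.i.d. $\mathrm{Bern}(1/8)$ conditioned on having weight less than $d/4$. Otherwise, they are uniform conditioned on having weight at least $d/4$.

The tag supplies mean dependence, the block supplies partial invertibility, and the hint makes supervised learning easy. Hints are rare, so a sample contains few of them. This allows the reduction to preserve the constant in $K^*$.

## V. Conclusions

For a fixed number of equiprobable classes, we showed that $(1+\xi)K^*$ conditionally independent views can replace the labels of any efficient supervised learner. Under low-noise LPN, $(1-\xi)K^*$ views cannot do so in general. Under the same assumption, the identifiability theorem of [1] therefore has no general polynomial-time counterpart for any fixed number of views.

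These are worst-case statements. The hard family is artificial, and the polynomial in Theorem 1 may have large degree. We have not determined the threshold for unequal class probabilities or continuous factors.

## Appendix

### Proof of Theorem 1

Choose $\kappa_0\in(0,\kappa)$ with $\Lambda_0<(1+\kappa_0)/(1-\kappa_0)$. Then choose $\omega\in(0,1)$ small enough that

$$\frac{\Lambda_0}{1-\omega}<\frac{2(1-\omega)}{1-\kappa_0}-1. \tag{3}$$

For a finite-valued random variable $y$ and a number $\rho>0$, consider the condition

$$\mathbb E\operatorname{Var}(\varphi(Z)\mid y)\le\rho\operatorname{Var}\varphi(Z)\quad\text{for all }\varphi:[N]\to\mathbb R. \tag{4}$$

**Lemma 1.** *There is a constant $J$ with the following property. With $\mathrm{poly}(n,K)$ time and unlabeled samples, one can compute randomized maps $\mathbf x^{(k)}\mapsto y_k\in[J]$ such that, with probability at least $0.99$, every $y_k$ satisfies (4) with $\rho=1-\kappa_0$.*

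*Proof.* Let $\tau>0$ be a small constant with $\tau^2\le\kappa/2$. Within this lemma, add fresh independent uniform noise $\pm\tau/n$ to every coordinate. This preserves conditional independence, gives covariance matrices $\boldsymbol\Sigma_k\succeq(\tau/n)^2\mathbf I$, and weakens (A2) only to $\kappa-\tau^2$.

Put $\boldsymbol\mu_k=\mathbb E\mathbf x^{(k)}$, $\mathbf A_k=\operatorname{Cov}(\mathbf x^{(k)},\mathbf g)$, and $\mathbf B_k=\boldsymbol\Sigma_k^{-1/2}\mathbf A_k$. The best linear predictor of $\mathbf g$ is $\mathbf B_k^T\boldsymbol\Sigma_k^{-1/2}(\mathbf x^{(k)}-\boldsymbol\mu_k)$, with error covariance $\mathbf I-\mathbf B_k^T\mathbf B_k$. Therefore

$$(\kappa-\tau^2)\mathbf I\preceq\mathbf B_k^T\mathbf B_k\preceq\mathbf I.$$

Fix $j\ne k$. Since $\mathbb E[\mathbf x^{(k)}\mid Z]=\boldsymbol\mu_k+\mathbf A_k\mathbf g$, the whitened cross-covariance of views $k$ and $j$ is $\mathbf B_k\mathbf B_j^T$. It has rank $F$, nonzero singular values at least $\kappa/2$, and the same column space as $\mathbf B_k$.

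Let $\mathbf U$ be an orthonormal basis of this space, and let $\mathbf z=\mathbf U^T\boldsymbol\Sigma_k^{-1/2}(\mathbf x^{(k)}-\boldsymbol\mu_k)$. Then $\mathbb E\|\mathbf z\|^2=F$, and the best linear predictor equals $\mathbf B_k^T\mathbf U\mathbf z$.

By Hoeffding's inequality, polynomially many samples estimate all means and covariances to any prescribed inverse-polynomial accuracy, with probability at least $0.99$. The lower bound on $\boldsymbol\Sigma_k$ gives the same for the inverse square roots. By Wedin's theorem [20], perturbing $\mathbf B_k\mathbf B_j^T$ by $e\le\kappa/4$ in norm moves its leading left singular basis by $O(e/\kappa)$, up to an orthogonal matrix.

Since the views are bounded, we can thus ensure that the empirical variates satisfy $\|\mathbf O\hat{\mathbf z}-\mathbf z\|\le\tau$ for some orthogonal $\mathbf O$. The matrix $\mathbf W=\mathbf B_k^T\mathbf U\mathbf O$ has norm at most one, and every unit vector $\mathbf v$ satisfies

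$$\big\|\mathbf v^T(\mathbf g-\mathbf W\hat{\mathbf z})\big\|_{L^2}\le\sqrt{1-\kappa+\tau^2}+\tau.$$

Partition the ball of radius $1/\tau$ in $\mathbb R^F$ into finitely many cells of diameter at most $\tau$, and add its exterior as one more cell. Let $y_k$ be the cell containing $\hat{\mathbf z}$. On an interior cell, predict $\mathbf v^T\mathbf g$ by applying $\mathbf v^T\mathbf W$ to a fixed point of the cell. On the exterior, predict $0$. By Markov's inequality, the mean squared error is at most

$$\big(\sqrt{1-\kappa+\tau^2}+2\tau\big)^2+F\tau^2(\sqrt F+\tau)^2.$$

This is at most $1-\kappa_0$ for small $\tau$. Every $\varphi(Z)$ with mean zero and variance one has the form $\mathbf v^T\mathbf g$, so (4) follows. ∎

The next inequality is the source of the constant $\Lambda$. It involves no dependence on $N$.

**Lemma 2.** *Let $y$ satisfy (4), and let $P_j$ be its law given $Z=j$. If $P_i\le\sum_{j\ne i}\lambda_jP_j$ pointwise, with all $\lambda_j\ge0$, then $L:=\sum_{j\ne i}\lambda_j\ge2/\rho-1$.*

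*Proof.* All sums over classes below exclude $i$. Put $\mu_j=P_i\lambda_jP_j/\sum_l\lambda_lP_l$, with $0/0=0$, and let $a_j$ be the total mass of $\mu_j$. Then

$$\sum_j\mu_j=P_i,\qquad\mu_j\le\lambda_jP_j,\qquad\sum_ja_j=1,\qquad a_j\le\lambda_j.$$

Define $\varphi(i)=1$ and $\varphi(j)=-a_j$. This function has mean zero, and $V:=N\operatorname{Var}\varphi(Z)=1+\sum_ja_j^2$. For any predictor $h(y)$, two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}
N\,\mathbb E(\varphi(Z)-h(y))^2
&\ge\sum_{j:\lambda_j>0}\sum_y\mu_j(y)\Big[(1-h(y))^2+\frac{(a_j+h(y))^2}{\lambda_j}\Big]\\
&\ge\sum_j\frac{a_j(1+a_j)^2}{1+\lambda_j}
\ \ge\ \frac{V^2}{\sum_ja_j(1+\lambda_j)}.
\end{aligned}$$

Since $a_j\le(1+a_j^2)/2\le V/2$, we have

$$\sum_ja_j(1+\lambda_j)=V+\sum_ja_j(\lambda_j-a_j)\le V+\frac V2(L-1)=\frac{V(L+1)}2.$$

Taking $h=\mathbb E[\varphi(Z)\mid y]$ and using (4) yields $\rho V\ge2V/(L+1)$. ∎

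**Lemma 3.** *Suppose that the maps of Lemma 1 satisfy (4) with $\rho=1-\kappa_0$. For every class $i$ and every set of $H$ views, there is a pattern $E$ on those views with*

$$\Pr[E\mid Z=i]\ge(\omega/J)^H,\qquad\sum_{j\ne i}\Pr[E\mid Z=j]\le N\Lambda_0^{-H}\Pr[E\mid Z=i].$$

*Proof.* Consider one view, with conditional laws $P_j$, and any probability weights $(w_j)_{j\ne i}$. We claim that some symbol $y$ satisfies

$$P_i(y)\ge\omega/J,\qquad\sum_{j\ne i}w_jP_j(y)\le P_i(y)/\Lambda_0. \tag{5}$$

Suppose not, and let $P_i'$ be $P_i$ conditioned on $\{y:P_i(y)\ge\omega/J\}$. This set has mass at least $1-\omega$, so

$$P_i'\le\frac{P_i}{1-\omega}\qquad\text{and}\qquad P_i'\le\frac{\Lambda_0}{1-\omega}\sum_{j\ne i}w_jP_j.$$

Replacing $P_i$ by $P_i'$ multiplies the mean squared error of any predictor by at most $1/(1-\omega)$. The modified laws therefore satisfy (4) with $\rho=(1-\kappa_0)/(1-\omega)$. Lemma 2 now contradicts (3), which proves the claim.

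Build $E$ one view at a time, starting from the empty pattern. At each step, take $w_j$ proportional to $\Pr[E\mid Z=j]$, or take arbitrary weights if these probabilities all vanish. Append a symbol satisfying (5). By conditional independence, $\Pr[E\mid Z=i]$ is multiplied by at least $\omega/J$. The ratio $\sum_{j\ne i}\Pr[E\mid Z=j]/\Pr[E\mid Z=i]$, initially $N-1$, is multiplied by at most $1/\Lambda_0$. ∎

*Training.* Fix $k$ and one repetition of Step 2, and let $E_1,\dots,E_N$ be the patterns of Lemma 3. Regard batch $i$ as the beginning of an infinite i.i.d. sequence. Call a sample matching $E_i$ *clean* if its class is $i$.

The patterns do not involve view $k$. By conditional independence, the $k$th views of the first $m$ clean samples are therefore i.i.d. from class $i$, independently across $i$. On these samples, $\mathcal L_k$ succeeds with probability at least $3/4$.

The expected number of unclean matches before the $m$th clean one is at most $Nm\Lambda_0^{-H}\le t/(16N)$. The expected waiting time for $m+t$ matches is at most $N(m+t)(J/\omega)^H\le M/(16N)$. By Markov's inequality and a union bound, Step 2 tries this clean training set with probability at least $7/8$.

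Each repetition thus succeeds with probability more than $1/2$. With probability at least $0.99$, every $\mathcal F_k$ contains an encoder that differs from $Z$ with probability at most $\varepsilon$.

Since $\binom{m+t}{t}\le(m+1)^t$, each list has size at most

$$S=\lceil\log_2(100K)\rceil\, J^{NH}(m+1)^{Nt}.$$

Here $H=O(\log m)$ and $t=O(1+m\Lambda_0^{-K})$. Hence $M$ and $\log S$ are polynomial, and $S^2$ is bounded by an expression of the form (2).

*Validation.* With $O(\varepsilon^{-2}\log(KNS))$ samples, all frequencies in Step 3 are within $\varepsilon$ of their expectations, with probability at least $0.99$. Only pairs of encoders are compared, so the time is within (2).

The accurate encoders pass the test. Their disagreement probabilities are at most $2\varepsilon$, and each value has probability at least $1/N-\varepsilon\ge7\varepsilon$.

Conversely, any accepted encoders satisfy $\Pr[f_1\ne f_k]\le4\varepsilon$ and $\Pr[f_1=j]\ge5\varepsilon$ for all $k$ and $j$. Let $\sigma(i)$ be a most likely value of $f_1$ given $Z=i$. Conditional independence gives

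$$\Pr[f_1=f_2\mid Z=i]=\sum_j\Pr[f_1=j\mid Z=i]\Pr[f_2=j\mid Z=i]\le\Pr[f_1=\sigma(i)\mid Z=i].$$

Thus $\Pr[f_1\ne\sigma(Z)]\le4\varepsilon$. A value outside the range of $\sigma$ would have probability at most $4\varepsilon$, so $\sigma$ is a permutation. The triangle inequality gives $\Pr[f_k\ne\sigma(Z)]\le8\varepsilon$. The total failure probability is at most $0.03$. ∎

### Proof of Theorem 2

Use the family of Section IV with $p=\lceil\log d\rceil^{-2}$, so that $m=2d/p$.

*Part (a).* We have $Z=1$ exactly when $\mathbf s_k$ violates fewer than $d/4$ equations of the block. Otherwise $Z=\max\{\ell_k,2\}$. This proves (A1).

Each residual is the parity of a sum of at most $d+1$ input bits, which one hidden layer of $O(d)$ ReLUs computes. A second hidden layer thresholds the sum of the residuals to give $\mathbb 1[Z=1]$. The one-hot vector of $Z$ is linear in this indicator and the one-hot tag. The tag itself has error $\theta/N=1/(N\Lambda)$.

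Only tag $1$ leaves the class uncertain. For $\varphi$ of mean zero,

$$\mathbb E\operatorname{Var}(\varphi(Z)\mid\ell_k)=\frac{\theta\,(\varphi(1)-\varphi(2))^2}{N(1+\theta)}\le\frac{2\theta}{1+\theta}\operatorname{Var}\varphi(Z)=(1-\kappa)\operatorname{Var}\varphi(Z).$$

Moreover, $\mathbb E[\mathbf g\mid\ell_k]$ is a linear function of the one-hot tag, of norm at most $N$. This proves (A2).

The supervised learner solves the hints of class $1$ by Gaussian elimination. A wrong secret is consistent with one sample with probability $1-p/2$. Hence $\mathbf s_k$ is the only solution, except with probability at most $2^de^{-mp/2}=(2/e)^d$. This proves (A3).

*Part (b).* Define the *null model* by keeping the law of the tags and flags, and replacing all equations by independent uniform pairs. We state the simulation in a form that also covers Theorem 3.

**Lemma 4.** *In Section IV, allow any efficiently samplable joint law of $Z$ and the tags in which $Z=1$ forces all tags to equal $1$. Let*

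$$\delta=\Pr[Z\ne1\mid\ell_1=\dots=\ell_K=1].$$

*Suppose that $K\le\mathrm{poly}(d)$, $Kp\to0$, and $\delta\ge d^{-\beta'}$ for some fixed $\beta'<\beta$. There is a polynomial-time procedure that takes an oracle and vectors $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_K\in\mathbb F_2^d$, and outputs one unlabeled sample. Up to negligible total variation distance, the sample follows*

- *the model with secrets $\mathbf s_k=\mathbf s+\boldsymbol\Delta_k$, if the oracle is LPN with secret $\mathbf s$ and rate $\eta=d^{-\beta}$;*
- *the null model, if the oracle is uniform.*

*Proof.* The map $(\mathbf a,b)\mapsto(\mathbf a,b+\langle\mathbf a,\boldsymbol\Delta_k\rangle)$ turns an equation for $\mathbf s$ into one for $\mathbf s_k$ with the same residual, and it preserves uniform pairs. It therefore suffices to generate all equations for $\mathbf s$.

We may also drop the conditioning on the weights of the blocks. By Hoeffding's inequality, this costs at most $Ke^{-d/32}$ in total variation. Take $d$ large enough that $\eta\le1/8$.

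Draw the tags and flags from their known law. If some tag differs from $1$, then $Z\ne1$, and we output uniform pairs for all equations.

Suppose now that all tags equal $1$, and let $r$ be the number of flags equal to $1$. The residuals must have the following mixture law:

- with probability $1-\delta$, the $r$ hint residuals vanish and the block residuals are i.i.d. $\mathrm{Bern}(1/8)$;
- with probability $\delta$, all residuals are i.i.d. uniform.

Abort if $r>r_0:=\log_4(\delta/\eta)$. For large $d$, this has probability at most $(Kp)^{r_0}$, which is negligible because $r_0\ge(\beta-\beta')\log_4d$ and $Kp\to0$. From now on, $4^r\eta\le\delta$.

On $\mathbb F_2^r$, let $U$ be the uniform law, $I_0$ the point mass at zero, and $B=\mathrm{Bern}(\eta)^{\otimes r}$. The convolution inverse of $B$ is the signed measure

$$B^-(\mathbf z)=\frac{(-\eta)^{|\mathbf z|}(1-\eta)^{r-|\mathbf z|}}{(1-2\eta)^r},$$

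as one checks for $r=1$ and extends by taking products. Define

$$\alpha=\frac{1-\delta}{(1-\eta)^r},\qquad\psi=\delta U+(1-\delta)B^--\alpha I_0.$$

For $\mathbf z\ne\mathbf 0$, we have $|B^-(\mathbf z)|\le2^r\eta\le\delta2^{-r}$. Also $B^-(\mathbf 0)\ge(1-\eta)^{-r}$, because $(1-\eta)^2\ge1-2\eta$. Thus $\psi$ is nonnegative, with total mass $1-\alpha$. Since $2^r\le d$, it can be tabulated.

Draw $r$ oracle pairs $o_1,\dots,o_r$, with unknown residual vector $\boldsymbol\nu$. Independently, choose one of the following branches.

1. With probability $\alpha$, use the $o_j$ as hints. Generate each block equation as $o'+\sum_jR_jo_j$. Here $\mathbf R\in\mathbb F_2^r$ is fresh and uniform, and $o'$ is a fresh oracle pair whose noise rate has been raised to $1/8$ by an independent flip.
2. For each $\mathbf z$, with probability $\psi(\mathbf z)$, use $o_j+(\mathbf 0,z_j)$ as hints and uniform pairs as block equations.

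Suppose the oracle is LPN. Condition on the branch, the vectors $\mathbf R$, and the residuals of all pairs drawn. The output coefficient vectors are then an invertible triangular transformation of independent uniform vectors. Hence they are uniform and independent of the output residuals.

In the first branch, each block residual is a $\mathrm{Bern}(1/8)$ bit plus $\langle\mathbf R,\boldsymbol\nu\rangle$. Let $G$ be the event that this branch is chosen and $\boldsymbol\nu=\mathbf 0$. Then $\Pr[G]=\alpha(1-\eta)^r=1-\delta$, and on $G$ we obtain the first component of the mixture.

Outside $G$, the block residuals are i.i.d. uniform given the hint residuals. The law of the hint residuals, restricted to the complement of $G$, is

$$\big(\alpha B-(1-\delta)I_0\big)+\psi*B=\delta U.$$

This is exactly the second component.

If the oracle is uniform, the same triangular argument shows that all output pairs are independent and uniform in either branch. ∎

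In Theorem 2, we have $Kp=O(1/\log d)$ and

$$\delta=\frac{\theta^K}{1+\theta^K}\ge\frac{m^{-\gamma}}2.$$

Lemma 4 therefore applies with any $\beta'\in(\gamma,\beta)$, for large $d$. Given an algorithm as in (b), with $\xi\le\theta/N$ without loss of generality, we build a distinguisher.

1. Draw the $\boldsymbol\Delta_k$ uniformly, and run the algorithm on simulated samples to obtain $k$ and $f$.
2. Generate $d$ fresh *labeled* samples of view $k$ with flag $0$. For each one, draw $Z$ and its tag. If $Z=1$, fill the block with fresh oracle pairs, raised to noise rate $1/8$ and shifted by $\boldsymbol\Delta_k$. Otherwise fill it with uniform pairs.
3. Accept if, under some permutation, the empirical error of $f$ is at most $\theta/N-\xi/2$.

With the LPN oracle, the secrets $\mathbf s+\boldsymbol\Delta_k$ are independent and uniform, so the algorithm sees a uniformly random member up to negligible error. The test samples are negligibly far from labeled samples conditioned on $h_k=0$.

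If $\operatorname{err}_k(f)\le\theta/N-\xi$, the error under this conditioning is at most $(\theta/N-\xi)/(1-p)\le\theta/N-3\xi/4$ for large $d$. By Hoeffding's inequality, the acceptance probability is at least the algorithm's success probability minus a negligible quantity.

With the uniform oracle, each test block is independent of its class, its tag, and $f$. Under every permutation, the error of $f$ is then at least the Bayes error given the tag, which is $\theta/N$. The acceptance probability is exponentially small. Thus LPN($\beta$) implies (b). ∎

*Proof of Remark 2.* By Lemma 4 and LPN($\beta$), polynomially many samples from a random member are indistinguishable from samples of the null model. For $N=2$, two tags have correlation $(1-\theta)/(1+\theta)=\kappa$. In the null model, each view is its binary tag together with independent noise. Hence no functions of two different views have correlation above $\kappa$.

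Run the algorithm, and estimate the first two moments of its encoders from polynomially many fresh samples. Accept if the observed outputs respect the polynomial bound, both variances are at least $1/2$, and the correlation is at least $\kappa+\xi/2$. Apply Hoeffding's inequality to the encoders clipped at that bound. Except with negligible probability, the test accepts whenever the algorithm succeeds, and it rejects in the null model. ∎

### Proof of Theorem 3

Choose a positive integer $C$ with $C/(C+1)>c$. Set $K=d^C$, $p=1/(K\lceil\log d\rceil)$, and $m=2d/p$. Then $K\ge m^c$ for large $d$, and $Kp\to0$.

Change only the joint law of the tags given $Z=2$. With probability $\zeta$, all tags equal $1$. Otherwise, each equals $1$ independently with probability $\theta'=(\theta-\zeta)/(1-\zeta)\in(0,1)$, and equals $2$ if not. This model is within total variation distance $\zeta$ of the conditionally independent model with parameter $\theta'$, and it has the same support.

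The law of each pair $(Z,\mathbf x^{(k)})$ is still that of Section IV with parameter $\theta$, so the proof of (a) is unchanged. Since $\delta\ge\zeta/2$, Lemma 4 applies, and the same distinguisher proves (b). ∎
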